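# Mirror Descent Achieves Minimax and Small-Loss Regret Bounds in Adversarial Linear Mixture MDPs with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic linear mixture Markov decision processes with unknown transitions, oblivious adversarial losses, and bandit feedback. With $S$ states, $A$ actions, horizon $H$, feature dimension $d$, and $T$ episodes, the best known regret bounds are $\tilde O(\sqrt{HSAT}+d\sqrt{HS^3T})$ and, if the features are ignored, $\tilde O(H\sqrt{SAT})$. The minimax rate has remained open. We determine it by giving a polynomial-time algorithm with high-probability regret $\tilde O(\sqrt{HSAT}+\sqrt{dH^3T}+d^2H^3)$. Our lower bound matches the leading terms when $dH\le SA$, and matches the tabular bound otherwise. The algorithm has two new components. A discounted loss estimator stays optimistic without upper occupancy bounds, and a ladder of learners that explore for one another provides fixed-design confidence intervals. We also obtain an optimal small-loss bound.

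## 1 Introduction

We study regret minimization in episodic linear mixture Markov decision processes (MDPs) with adversarial losses. In this model, the transition kernel of each layer is an unknown linear combination of $d$ known functions (Ayoub et al., 2020). The losses change arbitrarily over $T$ episodes, and the learner competes with the best fixed policy.

The difficulty of the problem depends on the feedback. Under full information, the regret is $\tilde O(d\sqrt{H^3T})$ (He et al., 2022). Under bandit feedback, the learner also has to estimate the losses, which costs $\tilde\Theta(\sqrt{HSAT})$ even if the transitions are known (Zimin and Neu, 2013). One would hope that these two costs simply add.

The obstacle is that loss estimation requires the visitation probability of every state, and these probabilities depend on the unknown kernel. Existing analyses therefore multiply the transition cost by a power of $S$. Zhao et al. (2023) obtained $\tilde O(\sqrt{HSAT}+dS^2\sqrt T)$ and a lower bound of $\Omega(\sqrt{HSAT}+dH\sqrt T)$. Li, Zhao and Zhou (2024) reduced the second term of the upper bound to $d\sqrt{HS^3T}$, which Kulkarni et al. (2026) record as the best known. Recent tabular algorithms achieve $\tilde O(H\sqrt{SAT})$ (Li and Tsuchiya, 2026; Zhang, 2026), but this is a factor $\sqrt H$ above the known-transition rate however small $d$ is. This leads to the following question.

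> *What is the minimax regret of adversarial linear mixture MDPs under bandit feedback, and must the cost of unknown transitions grow polynomially with the number of states?*

**Table 1.** Leading terms of regret bounds, without logarithmic factors. Here $S$ counts the states of all layers, and $L^\star\le HT$ is the total loss of the best policy.

| Reference | Regret | Feedback |
|---|---|---|
| Zhao et al. (2023) | $\sqrt{HSAT}+dS^2\sqrt T$ | bandit |
| Li, Zhao and Zhou (2024) | $\sqrt{HSAT}+d\sqrt{HS^3T}$ | bandit |
| Li and Tsuchiya (2026); Zhang (2026) | $H\sqrt{SAT}$ | bandit |
| He et al. (2022) | $d\sqrt{H^3T}$ | full |
| **This work (Theorem 4.1)** | $\sqrt{HSAT}+\sqrt{dH^3T}$ | bandit |
| **This work (Theorem 4.2)** | $\sqrt{(SA+dH^2)L^\star}$ | bandit |
| **This work (Proposition 4.3)** | $\sqrt{dH^3T}$ | full |
| **Lower bound (Theorem 4.4)** | $\sqrt{HSAT}+H\sqrt{\min\{dH,SA\}T}$ | bandit |

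**Contributions of this paper.** We show that, for sufficiently large $T$, the minimax regret against an oblivious adversary is
$$\tilde\Theta\Big(\sqrt{HSAT}+H\sqrt{\min\{dH,SA\}\,T}\Big).$$
The upper bound is ours for $dH\le SA$, and the tabular results cover the remaining range. In particular, unknown transitions cost only logarithmic factors when $d\le SA/H^2$.

The dependence on the dimension is $\sqrt d$ and not $d$. This is consistent with lower bounds that are linear in $d$, whose hard instances have exponentially many actions (Zhou et al., 2021; He et al., 2022). We also prove a small-loss bound with optimal leading terms.

Technically, we run mirror descent on occupancy measures with two changes. First, we discount each observed loss by the uncertainty of the transitions that preceded it. One application of Hölder's inequality then gives optimism at all states simultaneously. Second, we run $\log_2T$ learners with geometrically decreasing frequencies. Each learner is rewarded for collecting data that it never reads, and the next more frequent learner uses those data. The design is then independent of the noise, which removes a factor $\sqrt d$ from the confidence widths. Appendix A discusses related techniques.

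## 2 Preliminaries

**Episodic linear mixture MDPs.** The states are divided into layers $\mathcal S_0,\dots,\mathcal S_H$, where $\mathcal S_0$ and the terminal layer $\mathcal S_H$ are singletons. There are $S\ge H$ nonterminal states and $A$ actions. We write $z=(s,a)$ for a state-action pair. For $z$ in layer $h$, $y\in\mathcal S_{h+1}$, and $e=(z,y)$, the transition probability is
$$P(e)=P(y\mid z)=\langle\phi_e,\theta_h\rangle .$$
The features $\phi_e\in\mathbb R^d$ are known and satisfy $\|\phi_e\|_2\le1$. The parameters are unknown and satisfy $\|\theta_h\|_2\le B$ for a known $B\ge1$. We call $e$ an *edge* if $\phi_e\ne0$, and let $E(z)$ be the set of edges leaving $z$. All kernels below are supported on edges.

The losses $\ell_1,\dots,\ell_T$ map pairs to $[0,1]$ and are fixed before the interaction. We assume $T\ge2$. In episode $t$, the learner executes a Markov policy $\pi_t$ and visits pairs $z_{t,h}$ and edges $e_{t,h}$ for $h=0,\dots,H-1$. It observes the trajectory and the losses $\ell_t(z_{t,h})$.

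Let $q^{P',\pi}(z)$ be the probability that $\pi$ visits $z$ under a kernel $P'$, and put $q_t=q^{P,\pi_t}$. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\langle q_t,\ell_t\rangle-L^\star,\qquad L^\star=\min_\pi\sum_{t=1}^T\langle q^{P,\pi},\ell_t\rangle .$$
We denote by $q^\star$ the occupancy measure of a minimizer.

**Additional notation.** Let $\mathbb I_t(z)$ indicate a visit to $z$ in episode $t$, and let $Y_t=\sum_h\ell_t(z_{t,h})$. We write $\|x\|_M^2=x^\top Mx$ and $[x]_+=\max\{x,0\}$, and $\mathbf 1$ is the all-ones vector. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithmic factors in $B,S,A,T,1/\delta$.

## 3 Algorithm and technical components

The inputs are a confidence level $\delta\in(0,1)$, a loss budget $L\ge H$, and a parameter $\gamma\in[\xi,1]$, where $\xi=1/(SAT)$. We set
$$\iota=4\log\frac{10BSAT}{\delta},\qquad J=\lceil\log_2T\rceil,\qquad \beta=32\sqrt{d\iota},\qquad b=5\sqrt\iota,$$
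$$\eta=\iota\sqrt{SA/L},\qquad \alpha=\min\big\{\tfrac12,\ \iota H\sqrt{d/L}\big\},\qquad \Lambda=8b^2/\alpha+16\beta^2 .$$

### 3.1 A ladder of learners

There is one learner at each level $j=1,\dots,J$. Episode $t$ is played by learner $j_t$, which is drawn independently with probabilities $p_j=2^{-j}/(1-2^{-J})$. An independent fair coin labels the episode as *training* or *held-out*. The policy played does not depend on this coin.

Learner $j$ reads only its own training episodes and the episodes of level $j+1$. In particular, it never reads its own held-out episodes. We include a level $J+1$ that is never played, so its statistics keep their initial values.

### 3.2 Confidence sets of the transition

Fix a level $j$ and a layer $h$. Each episode $i$ of this level produces a matrix $M_i$ and a vector $m_i$, defined below. Summing over its episodes $i<t$, let
$$\Gamma_t=B^{-2}I+\sum_{i\ \text{training}}M_i,\qquad \tilde\theta_t=\Gamma_t^{-1}\sum_{i\ \text{training}}m_i,$$
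$$\Sigma_t=B^{-2}I+\sum_{i\ \text{held-out}}M_i,\qquad \hat\theta_t=\Sigma_t^{-1}\sum_{i\ \text{held-out}}m_i .$$
For edges and pairs of layer $h$, define
$$\sigma_t(e)=\|\phi_e\|_{\Gamma_t^{-1}},\qquad u_t(e)=[\langle\phi_e,\tilde\theta_t\rangle]_++\beta\sigma_t(e),$$
$$v_t(z)=\sum_{e\in E(z)}\frac{\sigma_t(e)^2}{u_t(e)},\qquad \kappa_t(z)=\min\{1,\Lambda v_t(z)\}.$$
These four quantities depend only on training episodes. If $j_t=j$, then with $N_t=\max\{1,\beta^2v_t(z_{t,h})\}$ we set
$$M_t=\frac1{N_t}\sum_{e\in E(z_{t,h})}\frac{\phi_e\phi_e^\top}{u_t(e)},\qquad m_t=\frac{\phi_{e_{t,h}}}{N_t\,u_t(e_{t,h})}.\tag{1}$$

We mark the level by a superscript, and the layer is always that of the argument. The confidence set $\mathcal P_t^j$ consists of the kernels $P'$ such that, for every edge $e$,
$$|P'(e)-\langle\phi_e,\tilde\theta_t^j\rangle|\le\beta\sigma_t^j(e),\qquad |P'(e)-\langle\phi_e,\hat\theta_t^{j+1}\rangle|\le b\,\sigma_t^{j+1}(e).\tag{2}$$
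If this set is empty, we replace it by the set of all kernels. The first constraint is used only for lower-order terms. The second has a radius $b$ that does not involve $d$.

When no level has been fixed, a symbol without a superscript refers to level $j_t$, and the superscript $+$ refers to level $j_t+1$.

### 3.3 Discounted loss estimator

In episode $t$, the active learner selects $\hat q_t=q^{\hat P_t,\pi_t}$ with $\hat P_t\in\mathcal P_t^{j_t}$. Let $\epsilon_t(e)=2b\sigma_t^+(e)$, and call $e$ *accurate* if $\epsilon_t(e)\le\alpha\hat P_t(e)$. For $e\in E(z)$, define
$$g_t(e)=(1-\kappa_t^+(z))\cdot\begin{cases}1&\text{if $e$ is accurate},\\[1mm] \dfrac{\hat P_t(e)}{\hat P_t(e)+\epsilon_t(e)}&\text{otherwise},\end{cases}$$
and let $\omega_{t,h}=\prod_{i<h}g_t(e_{t,i})$. For $z$ in layer $h$, the estimator is
$$\hat\ell_t(z)=\gamma^\alpha\,\omega_{t,h}\,\frac{\ell_t(z)\,\mathbb I_t(z)}{\hat q_t(z)+\gamma}.\tag{3}$$

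### 3.4 Mirror descent update

Each learner is charged for the uncertainty of the data it uses and rewarded for the uncertainty of the data it collects. It adds to its loss the known vector
$$c_t=16H\kappa_t^+-128H\kappa_t.\tag{4}$$
With $x_z=q(z)+\xi$, the regularizer is
$$\psi(q)=-\frac1\eta\sum_z\log x_z+256H\sum_zx_z\log x_z ,$$
and $D_\psi$ is its Bregman divergence.

> **Algorithm 1**
>
> For every $j$, initialize $w^j$ to be the uniform distribution on the pairs of each layer. For $t=1,\dots,T$:
>
> 1. Draw $j=j_t$ and the label.
> 2. Let $\hat q_t$ minimize $D_\psi(q,w^j)$ over $\{q^{P',\pi}:P'\in\mathcal P_t^j,\ \pi\text{ a policy}\}$. By a fixed rule, choose $\hat P_t\in\mathcal P^j_t$ and $\pi_t$ that generate $\hat q_t$.
> 3. Execute $\pi_t$ and update the statistics of level $j$ using (1).
> 4. If the episode is a training episode, redefine $w^j$ by $\nabla\psi(w^j)=\nabla\psi(\hat q_t)-\hat\ell_t-c_t$.

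The feasible set in step 2 is the projection of a polytope with $O(S^2A)$ variables and constraints (Rosenberg and Mansour, 2019; Jin et al., 2020). Step 4 consists of $SA$ monotone scalar equations, each with a unique solution. The algorithm thus runs in polynomial time. As is customary, we treat these problems as solved exactly.

## 4 Main results

**Regret upper bounds.** The first theorem gives the worst-case rate.

**Theorem 4.1.** *With $L=HT$ and $\gamma=\sqrt{H/(SAT)}$, Algorithm 1 guarantees, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\lesssim\iota\sqrt{HSAT}+\iota^2\sqrt{dH^3T}+\iota^3d^2H^3 .$$

Up to logarithmic factors, the last term is dominated once $T\ge d^3H^3$. Since $\min\{d^2H^3,HT\}\le d\sqrt{HS^3T}$, the guarantee is also never worse than that of Li, Zhao and Zhou (2024) by more than such factors.

For the small-loss bound, we run Algorithm 1 with $\gamma=\xi$, $\delta=\xi^3$, and $L=H$. Whenever the total loss of the training episodes in the current run exceeds $L$, we double $L$ and restart.

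**Theorem 4.2.** *The restarted algorithm guarantees*
$$\mathbb E[\mathrm{Reg}_T]\lesssim\iota\sqrt{SAL^\star}+\iota^2H\sqrt{dL^\star}+\iota^2SA+\iota^4d^2H^3 .$$

The analysis also covers two neighboring settings.

**Proposition 4.3.** *Variants of Algorithm 1 guarantee the following with probability at least $1-\delta$.*

1. *Under full-information feedback, $\mathrm{Reg}_T\lesssim\iota^2\sqrt{dH^3T}+\iota^3d^2H^3$.*
2. *Under bandit feedback, if $\ell_t$ may depend on the previous episodes, $\mathrm{Reg}_T\lesssim\iota\sqrt{HSAT}+\iota^{3/2}d\sqrt{H^3T}$.*

**Lower bounds.** The next result does not need an exponentially large action set.

**Theorem 4.4.** *Let $H\ge4$, $S\ge4H$, $A\ge2$, $d\ge3$, $T\ge SA$, and $B=2\sqrt d$. For every algorithm with bandit feedback, there is an instance with*
$$\mathbb E[\mathrm{Reg}_T]\gtrsim\sqrt{HSAT}+H\sqrt{\min\{dH,SA\}\,T}.$$

Now let $dH\le SA$ and $HSA\le L\le HT$. Using these instances for $\lfloor L/H\rfloor$ episodes, with zero losses afterwards, gives $L^\star\le L$ and regret $\Omega(\sqrt{(SA+dH^2)L})$. Hence the leading terms of Theorem 4.2 are also optimal up to logarithmic factors.

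## 5 Proof overview

The complete proofs are in Appendices B–E. They rest on three facts.

First, the discount makes the $(1/\alpha)$-th moment of the discounted likelihood ratio between $P$ and $\hat P_t$ at most one. Hölder's inequality then gives $\mathbb E_t[\hat\ell_t]\le\ell_t$ at every pair, where $\mathbb E_t$ averages over the trajectory of episode $t$ (Lemma C.2). The expected price of the discount is at most $\alpha\iota\langle q_t,\ell_t\rangle+2H\langle q_t,\kappa_t^+\rangle$, and the charge in (4) pays for the second part.

Second, that charge also applies to the comparator. However, level $j+1$ is played half as often as level $j$ and receives the same function as a reward with eight times the weight. The comparator's charges are therefore canceled along the ladder, except at level $J$, which is played $O(1)$ times in expectation (Lemma B.2).

Third, each learner's own reward is controlled by an elliptical potential and totals $\tilde O(dH^2/\alpha+d^2H^3)$. Altogether, the regret is
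$$\tilde O\big((\eta+\alpha)L+SA/\eta+dH^2/\alpha+d^2H^3\big),$$
and the choices of $\eta$ and $\alpha$ balance these terms.

## 6 Conclusion

We determined the minimax regret of adversarial linear mixture MDPs with bandit feedback, up to logarithmic factors and lower-order terms, and obtained a matching small-loss bound. Our $\sqrt d$ rate uses obliviousness of the losses. It remains open whether this rate is attainable against adaptive adversaries, and whether the term $d^2H^3$ can be reduced.

## References

- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, L. Yang. Model-based reinforcement learning with value-targeted regression. *ICML*, 2020.
- S. Bubeck, M. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.
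- W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.
- J. He, D. Zhou, Q. Gu. Near-optimal policy optimization algorithms for learning adversarial linear mixture MDPs. *AISTATS*, 2022.
- T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*, 2009.
- C. Jin, T. Jin, H. Luo, S. Sra, T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. *ICML*, 2020.
- Tianyuan Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- A. Kulkarni, K. Nguyen, W. Chang, Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214, 2026.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.
- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*, 2020.
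- L.-F. Li, P. Zhao, Z.-H. Zhou. Improved algorithm for adversarial linear mixture MDPs with bandit feedback and unknown transition. *AISTATS*, 2024.
- M. Li, T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- M. Li, T. Tsuchiya, K. Yamanishi. Policy optimization achieves data-dependent regret bounds in MDPs with unknown transitions. arXiv:2606.31769, 2026.
- I. Mironov. Rényi differential privacy. *CSF*, 2017.
- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
- A. Rosenberg, Y. Mansour. Online convex optimization in adversarial Markov decision processes. *ICML*, 2019.
- M. Zhang. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
- C. Zhao, R. Yang, B. Wang, S. Li. Learning adversarial linear mixture Markov decision processes with bandit feedback and unknown transition. *ICLR*, 2023.
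- D. Zhou, Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*, 2022.
- D. Zhou, Q. Gu, C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*, 2021.
- A. Zimin, G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*, 2013.

## Appendix A. Additional related work and discussion

**Estimator bias and data-dependent bounds.** Jin et al. (2020) obtain optimism by dividing by an upper occupancy bound, and Lee et al. (2020) derive small-loss bounds in that framework. Li, Tsuchiya and Yamanishi (2026) split the bias into a part that scales with the observed loss-prediction error and a part that is quadratic in the confidence widths. Our estimator uses this split as well. Their quadratic part is built from upper and lower occupancy bounds and is polynomial in $S$, whereas ours involves only the edges leaving visited pairs. Zhang (2026) makes the bias quadratic in the tabular setting by holding the policy fixed over blocks.

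The Hölder step in Lemma C.2 is the usual change of measure for Rényi divergences (see, e.g., Mironov, 2017). Regularizers that combine entropy with a log-barrier appear in Bubeck et al. (2018) and Zhang (2026).

**Confidence sets.** Regression on all next states at once is due to Li, Zhao and Zhou (2024), and weights that reflect both variance and uncertainty were used by Zhou and Gu (2022). Under an adaptive design, the factor $\sqrt d$ in the confidence width is unavoidable in general (Lattimore, 2023), and adaptivity can change the minimax regret (Jin, 2026). Auer (2002) and Chu et al. (2011) avoid this factor in stochastic linear bandits through a hierarchy of independent sample sets and action elimination. Our ladder uses the same independence principle, with the cancellation of charges and rewards in place of elimination.

## Appendix B. High probability event

Let $\mathcal T_n$ be the set of training episodes $t\le n$. Let $\mathbb E_t$ denote expectation given the previous episodes, $j_t$, and the label of episode $t$. Put $\bar v_t=\min\{v_t,\beta^{-2}\}$.

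We use the following standard consequences of Ville's inequality. For fixed $\lambda,x>0$, each inequality holds for all partial sums with probability at least $1-e^{-x}$. The expectations are conditional on the past.

- **(F1)** For martingale differences with $|X_i|\le1/\lambda$, we have $\sum X_i\le\lambda\sum\mathbb E[X_i^2]+x/\lambda$.
- **(F2)** For fair signs $\chi_i$ and predictable $a_i$, we have $\sum\chi_ia_i\le\frac\lambda2\sum a_i^2+x/\lambda$.
- **(F3)** For adapted $X_i\in[0,R]$, we have $\sum X_i\le2\sum\mathbb E[X_i]+Rx$, and likewise $\sum\mathbb E[X_i]\le2\sum X_i+2Rx$.

Fix a level and a layer $h$, and write $\theta=\theta_h$. Definition (1) and $u_t\ge\beta\sigma_t$ give
$$\mathbb E_t[m_t\mid z_{t,h}]=M_t\theta,\qquad\|m_t\|_{\Gamma_t^{-1}}\le\frac1\beta,\qquad\operatorname{tr}(\Gamma_t^{-1}M_t)=\bar v_t(z_{t,h})\le\beta^{-2}.\tag{5}$$
If $P\le u_t$ on the layer, then also $\mathbb E_t[m_tm_t^\top\mid z_{t,h}]\preceq M_t$.

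Since $\sigma_t(e)\ge\|\phi_e\|_2/\|\Gamma_t\|^{1/2}$, we have $\|M_t\|\le S\|\Gamma_t\|^{1/2}$. Thus $\|\Gamma_t\|^{1/2}$ grows by at most $S/2$ per episode, and for $t\le T+1$,
$$\|\Gamma_t\|\le(ST)^2,\qquad\|\Gamma_t+\Sigma_t\|\le(2ST)^2.\tag{6}$$

**Lemma B.1.** *With probability at least $1-\delta/4$, the following hold for all $t\le T$, all levels, and all layers:*

- *(a) $\|\tilde\theta_t-\theta\|_{\Gamma_t}\le\beta$;*
- *(b) $\Gamma_t\preceq3\Sigma_t$;*
- *(c) $|\langle\phi_e,\hat\theta_t-\theta\rangle|\le b\sigma_t(e)$ for every edge $e$.*

*Proof.* The claims are immediate at level $J+1$. Fix $j\le J$ and $h$, and let $G_t=\Gamma_t+\Sigma_t$. Let $\mathcal N$ be a $1/(40ST)$-net of the Euclidean ball of radius $B$, with $|\mathcal N|\le(81BST)^d\le e^{d\iota}$. By (6), every unit vector for $\|\cdot\|_{\Gamma_t}$ or $\|\cdot\|_{G_t}$ is within $1/20$ of $\mathcal N$ in the same norm.

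(a) For $x\in\mathcal N$, let $X_i=\langle x,m_i-M_i\theta\rangle$ if $i$ is a training episode of level $j$ with $\|x\|_{\Gamma_i}\le2$ and $P\le u_i$ on the layer. Otherwise let $X_i=0$. By (5), $|X_i|\le4/\beta$. Given the past and $z_{i,h}$, it has mean zero and variance at most $x^\top M_ix$.

Apply (F1) with $\lambda=\sqrt{d\iota}$ and failure probability $e^{-2d\iota}$, and take a union bound over $\mathcal N$. With probability at least $1-e^{-\iota}$, we get $\sum_{i<t}X_i\le6\sqrt{d\iota}$ whenever $x\in\mathcal N$ and $\|x\|_{\Gamma_t}\le2$.

We now use induction on $t$. If (a) holds before time $t$, then $P\le u_i$ for all $i<t$. Let $\zeta=\sum_i(m_i-M_i\theta)$, summed over the training episodes $i<t$ of level $j$. Approximating the unit vector dual to $\zeta$ by a point of $\mathcal N$ gives $\frac{19}{20}\|\zeta\|_{\Gamma_t^{-1}}\le6\sqrt{d\iota}$. Therefore
$$\|\tilde\theta_t-\theta\|_{\Gamma_t}=\|\zeta-B^{-2}\theta\|_{\Gamma_t^{-1}}\le7\sqrt{d\iota}+1\le\beta .$$

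(b) The label of an episode is independent of its trajectory, so we may reveal it afterwards. Let $\chi_i=1$ for training episodes and $\chi_i=-1$ for held-out episodes of level $j$. For $x\in\mathcal N$, let $a_i=x^\top M_ix$. By (5), $M_i\preceq\beta^{-2}G_t$ for $i<t$, so $\|x\|_{G_t}\le2$ implies $\sum_{i<t}a_i^2\le16/\beta^2$.

Apply (F2) with $\lambda=\beta\sqrt{d\iota}/2$ and the same union bound. With probability at least $1-e^{-\iota}$, all such $x$ and $t$ satisfy
$$x^\top(\Gamma_t-\Sigma_t)x\le8\sqrt{d\iota}/\beta=\tfrac14 .$$
Since $-G_t\preceq\Gamma_t-\Sigma_t\preceq G_t$, passing from $\mathcal N$ to an arbitrary $G_t$-unit vector adds at most $\frac1{20}\cdot\frac{41}{20}<\frac14$. Hence $\Gamma_t-\Sigma_t\preceq G_t/2$, which is (b).

(c) Generate each trajectory from its policy and an independent random seed. Condition on all levels and labels, on the seeds of all episodes of levels greater than $j$, and on the seeds of the training episodes of level $j$. The losses are fixed, so this determines every policy of learner $j$ and every $u_i$ and $\Gamma_i$ of level $j$. The held-out trajectories of level $j$ are then independent.

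Condition further on their pairs $z_{i,h}$. This determines every $M_i$ and $\Sigma_t$, and hence whether (a) and (b) hold for $(j,h)$. The next states remain independent with laws $P(\cdot\mid z_{i,h})$. Suppose that (a) and (b) hold, and write
$$\langle\phi_e,\hat\theta_t-\theta\rangle=\sum_{i<t,\ \text{held-out}}\langle\Sigma_t^{-1}\phi_e,\,m_i-M_i\theta\rangle-B^{-2}\langle\Sigma_t^{-1}\phi_e,\theta\rangle .$$
The summands are independent and centered. By (5) and (b), they are bounded by $6\sigma_t(e)/\beta$, and their total variance is at most $\|\phi_e\|^2_{\Sigma_t^{-1}}\le3\sigma_t(e)^2$. The last term is at most $\sqrt3\sigma_t(e)$ in absolute value. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$,
$$|\langle\phi_e,\hat\theta_t-\theta\rangle|\le\big(\sqrt{6\iota}+4\iota/\beta+\sqrt3\big)\sigma_t(e)\le b\sigma_t(e).$$
The total failure probability is at most $(2JH+2JTS^2A)e^{-\iota}\le\delta/4$. ∎

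**Lemma B.2.** *With probability at least $1-\delta/4$, for all $n\le T$,*
$$\sum_{t\in\mathcal T_n}\langle q_t,\bar v_t\rangle\le4JdH\iota,\tag{7}$$
$$\sum_{t\in\mathcal T_n}\langle q^\star,c_t\rangle\le176H^2\iota,\tag{8}$$
$$\sum_{t\in\mathcal T_n}(1-\omega_{t,H})\le2\sum_{t\in\mathcal T_n}\mathbb E_t[1-\omega_{t,H}]+\iota.\tag{9}$$

*Proof.* For one level and one layer, (5) and (6) show that the sum of $\bar v_t(z_{t,h})$ over training episodes is at most
$$2\log\frac{\det\Gamma_{T+1}}{\det\Gamma_1}\le4d\log(BST)\le d\iota .$$
Summing over levels and layers and applying (F3) with $R=H$ gives (7). Inequality (9) is (F3) with $R=1$.

For (8), let $X_t=\langle q^\star,\kappa_t^+\rangle$ and $X_t'=\langle q^\star,\kappa_t\rangle$ in training episodes, and let both be zero otherwise. They lie in $[0,H]$. Here we take expectations given only the previous episodes, which determine every $\kappa_t^j$. Since $p_j=2p_{j+1}$ and $p_J\le2/T$,
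$$\mathbb E[X_t]=\frac12\sum_{j=1}^Jp_j\langle q^\star,\kappa_t^{j+1}\rangle\le2\,\mathbb E[X_t']+\frac HT .$$
The two inequalities in (F3) now give $\sum_{t\le n}X_t\le8\sum_{t\le n}X_t'+11H\iota$. Multiplying by $16H$ proves (8). ∎

**Definition B.3.** Let $\mathcal E$ be the event on which Lemmas B.1 and B.2 hold, so that $\Pr(\mathcal E)\ge1-\delta/2$. Call episode $t$ *valid* if Lemma B.1(a) and (c) hold at time $t$ for all levels and layers.

Validity is determined by the previous episodes. In a valid episode, $P\in\mathcal P_t^j$ for all $j\le J$, and $u_t-2\beta\sigma_t\le P\le u_t$ at every level.

## Appendix C. Auxiliary lemmas

Throughout this section we drop the index $t$ inside proofs. Define
$$\rho_t(z)=\sum_{e\in E(z)}\Big(\sqrt{\hat P_t(e)}-\sqrt{P(e)}\Big)^2 .$$

**Lemma C.1.** *In a valid episode, every pair $z$ satisfies $\rho_t(z)\le8\beta^2\bar v_t(z)$ and*
$$\sum_{e\in E(z)\ \mathrm{accurate}}\frac{\epsilon_t(e)^2}{\alpha\hat P_t(e)}+\sum_{e\in E(z)\ \mathrm{inaccurate}}\epsilon_t(e)\le\Lambda v_t^+(z).\tag{10}$$

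*Proof.* Fix an edge. By (2), $|\hat P-P|\le2\beta\sigma$.

- If $u\ge4\beta\sigma$, then $P\ge u/2$ and $(\sqrt{\hat P}-\sqrt P)^2\le(\hat P-P)^2/P\le8\beta^2\sigma^2/u$.
- Otherwise, $(\sqrt{\hat P}-\sqrt P)^2\le2\beta\sigma\le8\beta^2\sigma^2/u$.

Summing over edges and using $\rho\le2$ gives the first claim.

By (2), we also have $|\hat P-P|\le\epsilon$. The contribution of the edge to (10) is $\min\{\epsilon,\epsilon^2/(\alpha\hat P)\}$.

- If $u^+\ge8\beta\sigma^+$, then $\hat P\ge u^+-2\beta\sigma^+-2b\sigma^+\ge u^+/2$. The contribution is at most $(8b^2/\alpha)(\sigma^+)^2/u^+$.
- Otherwise, it is at most $2b\sigma^+\le16\beta^2(\sigma^+)^2/u^+$.

Summing over edges proves (10). ∎

**Lemma C.2.** *In a valid episode, every pair $z$ in layer $h$ satisfies*
$$\mathbb E_t[\mathbb I_t(z)\,\omega_{t,h}]\le\hat q_t(z)^{1-\alpha},\qquad\mathbb E_t[\hat\ell_t(z)]\le\ell_t(z)\,\frac{\hat q_t(z)+\gamma/2}{\hat q_t(z)+\gamma}.$$
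*Moreover, $\mathbb E_t[1-\omega_{t,H}]\le2\langle q_t,\kappa_t^+\rangle$.*

*Proof.* Let $p=1/\alpha$, and let $r(e)=g(e)P(e)/\hat P(e)$ when $\hat P(e)>0$. We first show that for every $z$,
$$\sum_{e\in E(z):\,\hat P(e)>0}\hat P(e)\,r(e)^p\le1,\qquad\sum_{e\in E(z)}P(e)(1-g(e))\le2\kappa^+(z).\tag{11}$$
Both are trivial if $\kappa^+(z)=1$. Otherwise, the left side of (10) is at most $k:=\kappa^+(z)$.

On an accurate edge, $\Delta=P/\hat P-1$ satisfies $p|\Delta|\le1$, so $(1+\Delta)^p\le e^{p\Delta}\le1+p\Delta+p^2\Delta^2$. On an inaccurate edge, $P/(\hat P+\epsilon)\le1$. Both kernels sum to one, so
$$\sum_{\rm accurate}(P-\hat P)=\sum_{\rm inaccurate}(\hat P-P)\le\sum_{\rm inaccurate}\epsilon .$$
Hence the first sum in (11) is at most
$$(1-k)^p\Big(1+p\sum_{\rm inaccurate}\epsilon+p\sum_{\rm accurate}\frac{\epsilon^2}{\alpha\hat P}\Big)\le e^{-pk}(1+pk)\le1 .$$
The second sum is at most $k+\sum_{\rm inaccurate}P\epsilon/(\hat P+\epsilon)\le2k$. This proves (11).

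An edge with $\hat P(e)=0$ has $g(e)=0$, so we may change the measure from $P$ to $\hat P$. Hölder's inequality, followed by (11) at each layer, gives
$$\mathbb E_{P,\pi}[\mathbb I(z)\omega_h]=\mathbb E_{\hat P,\pi}\Big[\mathbb I(z)\prod_{i<h}r(e_i)\Big]\le\hat q(z)^{1-\alpha}\,\Big(\mathbb E_{\hat P,\pi}\prod_{i<h}r(e_i)^p\Big)^{\alpha}\le\hat q(z)^{1-\alpha}.$$
The bound on $\mathbb E_t[\hat\ell_t]$ follows from $\gamma^\alpha\hat q^{1-\alpha}\le\alpha\gamma+(1-\alpha)\hat q$ and $\alpha\le1/2$. The last claim follows from $1-\omega_H\le\sum_h(1-g(e_h))$ and (11). ∎

The next lemma uses subadditivity of the squared Hellinger distance, which goes back to Jayram (2009). We include a short proof.

**Lemma C.3.** *For every function $f$ from pairs to $[0,1]$,*
$$\langle\hat q_t,f\rangle\le2\langle q_t,f\rangle+34H\langle q_t,\rho_t\rangle,\qquad\langle q_t,f\rangle\le2\langle\hat q_t,f\rangle+34H\langle q_t,\rho_t\rangle .$$

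*Proof.* Let $F(x)=([2-x]_+^2-1)/2$. Then $F(1)=0$, and for $x\ge0$ we have $F(x)\ge1-x$ and $|xF'(x)|\le1$. For $x,r\ge0$,
$$F(xr)\le F(x)+xF'(x)(r-1)+8(r-1)^2 .$$
For $x\le4$, this holds because $F'$ is 1-Lipschitz. For $x>4$, we have $F'(x)=0$, and $F(xr)-F(x)$ is at most $2$ and vanishes unless $r<1/2$.

Along a trajectory drawn from $(P,\pi)$, let $r_h=\sqrt{\hat P(e_h)/P(e_h)}$. Given the trajectory up to $z_h$, we have $\mathbb E[r_h]=1-\rho(z_h)/2$ and $\mathbb E[(r_h-1)^2]\le\rho(z_h)$. Applying the displayed inequality layer by layer gives $\mathbb E[F(\prod_hr_h)]\le\frac{17}2\langle q,\rho\rangle$. Thus the trajectory laws $\mu$ and $\hat\mu$ under $P$ and $\hat P$ satisfy
$$\sum_\tau\big(\sqrt{\mu(\tau)}-\sqrt{\hat\mu(\tau)}\big)^2=2\,\mathbb E\Big[1-\prod_hr_h\Big]\le17\langle q,\rho\rangle .$$
Finally, multiply $\hat\mu\le2\mu+2(\sqrt\mu-\sqrt{\hat\mu})^2$, or its symmetric version, by $\sum_hf(z_h)\in[0,H]$ and sum over trajectories. ∎

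## Appendix D. Regret analysis

### D.1 Common regret analysis

**Lemma D.1.** *On $\mathcal E$, for all $n\le T$,*
$$\sum_{t\in\mathcal T_n}\Big(\langle\hat q_t-q^\star,\hat\ell_t\rangle+4H\langle q_t,\kappa_t^+\rangle-\frac\eta2Y_t\Big)\lesssim\frac{SA\iota^2}\eta+\frac{dH^2\iota^3}\alpha+d^2H^3\iota^3 .$$

*Proof.* Consider a training episode, and let $w$ and $w'$ be the values of $w^{j_t}$ before and after it. Put $f=\hat\ell_t+c_t$, $x=\hat q_t+\xi\mathbf 1$, and $\nu=1/(256H)$. Since $q^\star$ is feasible in step 2, $D_\psi(q^\star,\hat q_t)\le D_\psi(q^\star,w)$. The three-point identity then gives
$$\langle\hat q_t-q^\star,f\rangle\le D_\psi(q^\star,w)-D_\psi(q^\star,w')+\big[\langle\hat q_t-w',f\rangle-D_\psi(w',\hat q_t)\big].$$

In the bracket, pair $\hat\ell_t$ with the log-barrier and $c_t$ with the entropy, and maximize the two parts separately over $w'$. The bracket is at most
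$$\frac1\eta\sum_z\Big(\eta x_z\hat\ell_t(z)-\log\big(1+\eta x_z\hat\ell_t(z)\big)\Big)+\frac1\nu\sum_zx_z\Big(e^{-\nu c_t(z)}-1+\nu c_t(z)\Big).$$
We have $0\le x_z\hat\ell_t(z)\le\ell_t(z)\mathbb I_t(z)$ and $\nu|c_t|\le1/2$. So this expression is at most
$$\frac\eta2Y_t+\frac12\langle x,|c_t|\rangle\le\frac\eta2Y_t+8H\langle\hat q_t,\kappa_t^+\rangle+64H\langle\hat q_t,\kappa_t\rangle+\frac{64H}T .$$

At the initial point $w_0$, the gradient of $\psi$ is constant on each layer. Both $q^\star$ and $w_0$ have unit mass on each layer, so
$$D_\psi(q^\star,w_0)=\psi(q^\star)-\psi(w_0)\le\Psi:=SA\iota/\eta+256H^2\iota .$$
Telescoping separately for each learner and using (4), we obtain
$$\sum_{t\in\mathcal T_n}\Big(\langle\hat q_t-q^\star,\hat\ell_t\rangle+8H\langle\hat q_t,\kappa_t^+\rangle-\frac\eta2Y_t\Big)\le J\Psi+64H+\sum_{t\in\mathcal T_n}\big(192H\langle\hat q_t,\kappa_t\rangle+\langle q^\star,c_t\rangle\big).$$

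The comparator term is bounded by (8). Lemma C.3 gives
$$8H\langle\hat q_t,\kappa_t^+\rangle\ge4H\langle q_t,\kappa_t^+\rangle-136H^2\langle q_t,\rho_t\rangle,\qquad\langle\hat q_t,\kappa_t\rangle\le2\langle q_t,\kappa_t\rangle+34H\langle q_t,\rho_t\rangle .$$
Also $\kappa_t\le\Lambda\bar v_t$ because $\Lambda\ge\beta^2$, and $\rho_t\le8\beta^2\bar v_t$ by Lemma C.1. By (7) and $J\le\iota$, the terms involving $\kappa_t$ and $\rho_t$ sum to at most a constant times
$$(H\Lambda+H^2\beta^2)\,JdH\iota\lesssim dH^2\iota^3/\alpha+d^2H^3\iota^3 .$$
This proves the lemma. ∎

**Lemma D.2.** *On $\mathcal E$, every $n\le T$ with $\sum_{t\in\mathcal T_n}Y_t\le2L$ satisfies*
$$\sum_{t\in\mathcal T_n}\big(Y_t-\langle q^\star+\gamma\mathbf 1,\hat\ell_t\rangle\big)\lesssim\iota\sqrt{SAL}+\iota^2H\sqrt{dL}+\iota^3d^2H^3 .$$

*Proof.* By (3) and $1\ge\gamma^\alpha\ge1-\alpha\iota$,
$$\langle\hat q_t+\gamma\mathbf 1,\hat\ell_t\rangle=\gamma^\alpha\sum_h\omega_{t,h}\ell_t(z_{t,h})\ge(1-\alpha\iota)Y_t-H(1-\omega_{t,H}).\tag{12}$$
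By (9) and Lemma C.2,
$$H\sum_{t\in\mathcal T_n}(1-\omega_{t,H})\le4H\sum_{t\in\mathcal T_n}\langle q_t,\kappa_t^+\rangle+H\iota .$$
Lemma D.1 therefore bounds the left side of the claim by a constant times
$$(\eta+\alpha\iota)L+SA\iota^2/\eta+dH^2\iota^3/\alpha+d^2H^3\iota^3 .$$
Substituting the values of $\eta$ and $\alpha$ completes the proof. ∎

Neither lemma uses the optimality of $q^\star$. Both hold for any comparator policy fixed in advance.

### D.2 Proof of Theorem 4.1

We use the implicit-exploration argument of Neu (2015). Fix $z$ and a valid training episode. Let $\lambda=\gamma/2$ and $r=\lambda/(\hat q_t(z)+\gamma)\le1/2$. Then $\lambda\hat\ell_t(z)\in[0,r]$, and Lemma C.2 gives $\mathbb E_t[\hat\ell_t(z)]\le(1-r)\ell_t(z)$. Hence
$$\mathbb E_t\big[e^{\lambda\hat\ell_t(z)}\big]\le1+\lambda(1+r)(1-r)\ell_t(z)\le e^{\lambda\ell_t(z)}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/4$, the sum of $\hat\ell_t(z)-\ell_t(z)$ over valid training episodes is at most $2\iota/\gamma$ for all $z$. On $\mathcal E$ every episode is valid, so
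$$\sum_{t\in\mathcal T_T}\langle q^\star+\gamma\mathbf 1,\hat\ell_t\rangle\le\sum_{t\in\mathcal T_T}\langle q^\star,\ell_t\rangle+\gamma SAT+\frac{2H\iota}\gamma+2SA\iota.\tag{13}$$
We may assume $SA\le HT$, since otherwise $\mathrm{Reg}_T\le HT\le\sqrt{HSAT}$. The last three terms of (13) are then $O(\iota\sqrt{HSAT})$.

Let $W_t=Y_t-\langle q^\star,\ell_t\rangle$ in training episodes and $W_t=0$ otherwise. Then $|W_t|\le H$, and its mean given the past and $j_t$ is $\frac12\langle q_t-q^\star,\ell_t\rangle$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/4$,
$$\mathrm{Reg}_T\le2\sum_tW_t+O(H\sqrt{T\iota}).$$
Lemma D.2 with $L=HT$, combined with (13), bounds $\sum_tW_t$ as required. ∎

### D.3 Proof of Theorem 4.2

Run $i\ge0$ has budget $L_i=2^iH$ and training loss at most $L_i+H\le2L_i$. There are at most $\min\{T,\iota\}$ runs. Given its starting time, a run is a prefix of a fresh copy of Algorithm 1 on a fixed loss sequence, which we pad with zeros. Lemma D.2 holds for every prefix, so it applies to all runs with probability at least $1-T\delta$.

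Let $Y$ be the total loss of all training episodes, and let $K=\iota^2SA+\iota^4dH^2$. The restart rule gives $\sum_i\sqrt{L_i}\lesssim\sqrt{Y+H}$. On the event above,
$$Y-\sum_{t\in\mathcal T_T}\langle q^\star+\xi\mathbf 1,\hat\ell_t\rangle\lesssim\sqrt{K(Y+H)}+\iota^4d^2H^3 .$$
The complementary event contributes at most $HT^2\delta\le1$ to the expectation of the left side.

By Lemma C.2, valid episodes contribute at most $(L^\star+1)/2$ to the expectation of the sum over $t$. Invalid episodes contribute at most $T^2\delta\cdot2H/\xi\le2$. Moreover, $\mathbb E[Y]=(L^\star+\mathbb E[\mathrm{Reg}_T])/2$. Jensen's inequality gives
$$\mathbb E[\mathrm{Reg}_T]\lesssim\sqrt{K\big(L^\star+\mathbb E[\mathrm{Reg}_T]+H\big)}+\iota^4d^2H^3 .$$
Solving this inequality yields $\mathbb E[\mathrm{Reg}_T]\lesssim\sqrt{KL^\star}+K+\iota^4d^2H^3$, which is the claim. ∎

### D.4 Proof of Proposition 4.3

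**Full information.** Use $L=HT$ in the definition of $\alpha$, and set $\eta=T^{-1/2}$. Replace $\hat\ell_t$ by $\ell_t$, and replace $-\frac1\eta\log x_z$ in $\psi$ by $\frac1\eta x_z\log x_z$.

In the proof of Lemma D.1, the term $\frac\eta2Y_t$ becomes $\frac\eta2\langle x,\ell_t^2\rangle\le\eta H$, and the term $SA\iota/\eta$ in $\Psi$ becomes $H\iota/\eta$. Thus, on $\mathcal E$,
$$\sum_{t\in\mathcal T_T}\big(\langle\hat q_t-q^\star,\ell_t\rangle+4H\langle q_t,\kappa_t^+\rangle\big)\lesssim\iota^2\sqrt{dH^3T}+\iota^3d^2H^3 .$$
By Lemma C.2,
$$\langle\hat q_t+\xi\mathbf 1,\ell_t\rangle\ge\xi^\alpha\,\mathbb E_t\Big[\sum_h\omega_{t,h}\ell_t(z_{t,h})\Big]\ge\langle q_t,\ell_t\rangle-\alpha\iota H-2H\langle q_t,\kappa_t^+\rangle .$$
Hence $\sum_{t\in\mathcal T_T}\langle q_t-q^\star,\ell_t\rangle$ satisfies the same bound. The Azuma–Hoeffding inequality for the labels extends it to all episodes.

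**Adaptive losses.** Use a single learner, make every episode a training episode, and set $c_t=0$. Keep only the first constraint in (2). Define $\epsilon_t$ and $\kappa_t^+$ from the learner's own statistics, with $b$ replaced by $\beta$, also in $\Lambda$. Choose $\eta$ and $\gamma$ as in Theorem 4.1, and set $\alpha=d\sqrt{H\iota/T}$. If $\alpha>1/2$, the claim follows from $\mathrm{Reg}_T\le HT$.

Lemma B.1(a), inequalities (7) and (9), and Lemmas C.1 and C.2 hold for this variant by the same proofs, none of which uses obliviousness. The mirror descent step of Lemma D.1 gives $\sum_t\langle\hat q_t-q^{P,\pi},\hat\ell_t\rangle\le\Psi+\eta HT/2$ for all $\pi$ simultaneously. By (7), (9), and Lemma C.2,
$$H\sum_t(1-\omega_{t,H})\lesssim\Lambda dH^2\iota\lesssim d^2H^2\iota^2/\alpha .$$
Inequality (13) also holds for all comparators simultaneously. Combining these facts with (12) and the Azuma–Hoeffding inequality for $Y_t$ gives
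$$\mathrm{Reg}_T\lesssim\iota\sqrt{HSAT}+\alpha\iota HT+d^2H^2\iota^2/\alpha ,$$
which is the claimed bound. ∎

## Appendix E. Proof of the lower bound (Theorem 4.4)

We embed many copies of the hard bandit instance of Auer et al. (2002). A *test* is a state with $A'\ge2$ arms that is visited in each episode with probability $1/n$, independently of the past and of the learner's actions. Each arm produces a Bernoulli outcome with mean $1/2$, except for one best arm with mean $1/2-\Delta$, where
$$\Delta=\tfrac18\sqrt{nA'/T}\le\tfrac18 .$$
The best arms of different tests are independent and uniform.

Fix a test and the best arms of all other tests. Let $\Pr_a$ be the law of the interaction when arm $a$ is best, and let $\Pr_0$ be the law when all of its arms have mean $1/2$. If $N_a$ counts the pulls of arm $a$ at this test, then $\mathrm{KL}(\Pr_0\|\Pr_a)\le4\Delta^2\mathbb E_0[N_a]$ and $\sum_a\mathbb E_0[N_a]=T/n$.

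Within an episode, the observations made before reaching the test do not depend on its best arm, given the past. By Pinsker's and Jensen's inequalities, the probability of pulling the best arm in episode $t$, given a visit and averaged over $a$, is at most
$$\frac1{A'}+\sqrt{\frac{2\Delta^2T}{nA'}}\le\frac34 .$$
Thus each test receives at least $T/(4n)$ suboptimal pulls in expectation.

**The loss term.** Put $k=\lfloor S/H\rfloor$ states in each of layers $1,\dots,H-1$, and make all transitions uniform regardless of the action. This kernel is known and needs only one feature. Make each of these states a test with $n=k$ and $A'=A$, whose outcome is the loss. The expected regret is at least
$$(H-1)k\cdot\frac{\Delta T}{4k}=\frac{H-1}{32}\sqrt{kAT}\gtrsim\sqrt{HSAT}.$$
The losses can be drawn in advance, so some fixed loss sequence has at least this regret.

**The transition term.** Let
$$H_0=\lfloor H/2\rfloor,\qquad A'=\min\{A,d-1\},\qquad k=\min\Big\{\lfloor S/H\rfloor-3,\ \Big\lfloor\frac{d-1}{A'}\Big\rfloor\Big\}.$$
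Then $k\ge1$ and $kA'\gtrsim\min\{d,SA/H\}$. Each of layers $1,\dots,H-1$ has a waiting state, a good state, and a bad state. Each of layers $1,\dots,H_0$ also has $k$ tests, where actions beyond the first $A'$ duplicate the first arm.

The transitions from the initial and waiting states ignore the action. We choose them so that each episode enters exactly one of the $n=kH_0$ tests, uniformly at random. Outcome $1$ at a test leads to the next bad state, and outcome $0$ leads to the next good state. Good states lead to good states, and bad states lead to bad states. The loss is $1$ at the bad states of layers $H_0+1,\dots,H-1$ and $0$ elsewhere.

This is a linear mixture MDP. Use the coordinates $0$ and $(i,a)$, for $i\le k$ and $a\le A'$, with unit vectors $\mathbf e_0$ and $\mathbf e_{i,a}$. Let $\theta_h$ have entry $2$ in coordinate $0$, twice the mean of arm $a$ at test $i$ in coordinate $(i,a)$, and zeros elsewhere. The edges from this arm to the bad and good states have features $\mathbf e_{i,a}/2$ and $(\mathbf e_0-\mathbf e_{i,a})/2$, respectively. Every other edge has the feature $P(e)\mathbf e_0/2$. The features do not depend on the best arms, and $\|\theta_h\|_2\le2\sqrt d$.

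A suboptimal pull costs $\Delta(H-1-H_0)\ge\Delta H/4$. Hence the expected regret is at least
$$\frac{\Delta HT}{16}=\frac H{128}\sqrt{kH_0A'T}\gtrsim H\sqrt{\min\{dH,SA\}\,T}.$$

Both constructions satisfy $nA'\le SA\le T$ and use at most $S$ states. We add unreachable states if necessary. Taking the larger of the two bounds proves the theorem. ∎
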